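# Interval Passing on Dense Random Measurement Matrices: A Square-Root Barrier for All Polynomial-Size Linear Representations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Before running the Interval-Passing Algorithm (IPA), a receiver may rewrite the measurement equations using redundant rows, auxiliary variables and arbitrary real coefficients. We determine, up to logarithmic factors, the sparsity that polynomial-size rewriting can reach on a dense random binary $m\times n$ matrix with an all-one row and $n\ge2m$. With $n$ suitable equations, the IPA converges on every non-negative signal of sparsity at most $c\sqrt{m/\ln(en/m)}$. Conversely, fix any linear representation of size $s$, and draw a random support of expected size $k$, where $C\sqrt m\ln^{5/2}s\le k\le m/2$. With probability at least $1-1/s$, the IPA converges on none of the nonzero entries, under any schedule and with unlimited iterations. Thus, at polynomial size, it needs about $k^2$ such measurements, whereas linear programming needs $O(k\ln(en/k))$. The converse follows from a theorem for every matrix whose row space contains no nearly sparse vector.**

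***Index Terms*—Compressed sensing, interval-passing algorithm, lower bounds, optimal transport, redundant rows, stopping sets.**

## I. Introduction

A non-negative $k$-sparse signal $x\in\mathbb R^n$ can be recovered by linear programming (LP) from $O(k\ln(en/k))$ random measurements $y=Ax$. The Interval-Passing Algorithm (IPA) of Chandar *et al.* [1], which is closely related to the counter braids decoder [2], is a simpler alternative. It keeps an interval for each unknown and tightens it one equation at a time. Ravanmehr *et al.* [3] extended it to sparse matrices with non-negative real entries, compared it with LP, and related its failures to stopping sets. Yakimenka and Rosnes [4] characterized the supports on which it does not reach the signal in finitely many iterations. They also showed that redundant rows can remove some of these failures.

Once real coefficients are admitted, the equations used by the receiver need not resemble those used by the sensor. The receiver may take linear combinations of the measurements and introduce new unknowns. Can such rewriting give the IPA the power of LP at polynomial cost? In particular, can it remove the requirement that the measurement matrix be sparse?

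Similar questions have a long history in channel coding, where they concern redundant checks [5] and auxiliary variables [6]. Limits on redundant checks are known for LP decoding [7] and, under a weight restriction, for erasure decoding [8]. The IPA presents a further difficulty. An erased bit is either known or unknown, but an interval can shrink to a point through infinitely many small improvements. Stopping sets do not prevent this, so they do not settle the question.

We prove the following results. The converses concern supports with independent entries and linear representations chosen before the signal.

1. For a dense random binary matrix with an all-one row and $n\ge2m$, polynomial-size representations reach sparsity $\sqrt m$, up to logarithmic factors, and no further. More generally, for $k\le cm/\ln(en/m)$, the size $s$ needed for convergence satisfies
$$c\,(k^2/m)^{1/5}\le\ln s\le C\Big(1+\frac{k^2}{m}\ln\frac{en}m\Big)\ln n .$$
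2. For any real matrix, convergence with high probability at constant support density on a polynomial-size representation forces the row space to contain a vector with 99% of its energy on $O(\ln^4n)$ coordinates.

The closest earlier result known to us is due to Juditsky, Kılınç Karzan and Nemirovski [9]. They give an LP-verifiable sufficient condition for sparse recovery, and show that this condition cannot certify sparsity beyond $O(\sqrt m)$ unless the matrix is nearly square. Our construction with $n$ equations follows their idea. Our converse applies to all linear representations, to typical signals, and to the limit of the iterations. The exponent $k^2/m$ also appears in the complexity of certifying restricted isometry, where the lower bound is for low-degree methods [10]. Our proof borrows two ideas from elsewhere: partitions with prescribed cell masses [11], and Gaussian elimination in random order [12].

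Section II fixes the notation. Section III defines the IPA on a representation and gives the constructions. Section IV proves the converse, and Section V applies it to specific matrices. Section VI discusses what remains open.

## II. Preliminaries

### A. Compressed Sensing

Let $A$ be a real $m\times n$ matrix with $m<n$ and $n\ge3$, and let $W\subset\mathbb R^n$ be its row space. We write $h\equiv h'$ if $h-h'\in W$. For $w\in W$, the value $\langle w,x\rangle$ is a linear function of $y=Ax$. The unit vectors are $e_v$, the indicator of a set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-one vector. The letters $C,c$ denote positive absolute constants.

A *random support of density* $\varepsilon$ is a set $T\subseteq[n]$ that contains each index independently with probability $\varepsilon$. The positive values of $x$ on $T$ are arbitrary, and $x_{\min}$ is the smallest of them. We put
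$$g=\mathbf 1_T-\varepsilon\mathbf 1 .$$

### B. Spread Matrices

The constructions depend on
$$\gamma(A)=\max\{\|z\|_2/\|z\|_1: Az=0,\ z\ne0\}.$$
The converse depends on the following property, whose first part is the notion of spread used in [13].

**Definition 1:** *Let $\Delta$ be a positive integer and $\kappa,\omega\in(0,1]$. The matrix $A$ is $(\Delta,\kappa,\omega)$-spread if, for all $w\in W$ and $|S|\le\Delta$,*
$$\|w_{[n]\setminus S}\|_2\ge\kappa\|w\|_2,\qquad \|w\|_\infty\le\omega\|w\|_2 .$$

The second condition always holds with $\omega=1$. The first implies that $e_v\notin W$. Outside the $\Delta$ largest entries of $w$, each entry has magnitude at most $\|w\|_1/\Delta$. Hence the first condition also gives
$$\|w\|_1\ge\kappa\sqrt\Delta\,\|w\|_2\qquad(w\in W).\tag{1}$$

### C. Partitions with Prescribed Masses

We use Kantorovich duality with a finite target space; see [11] and [14, Thm. 5.10].

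**Fact 1:** *Let $\xi$ be an integrable random vector in $\mathbb R^n$. Let $(p_a)$ be a finite family of points and $(\pi_a)$ a positive probability vector. There are real numbers $\varphi_a$ and a random index $Z$, jointly distributed with $\xi$, such that $\Pr(Z=a)=\pi_a$ and, almost surely, $Z$ minimizes $a\mapsto\langle\xi,p_a\rangle+\varphi_a$.*

## III. Interval-Passing Algorithm on a Representation

### A. Description of the Algorithm

**Definition 2:** *A (linear) representation of $A$ is a system*
$$Bu=Ly,\qquad u_j\ge0\quad(j\in\Sigma),\tag{2}$$
*with real matrices $B,L$, unknowns $u\in\mathbb R^{n'}$, and $[n]\subseteq\Sigma\subseteq[n']$. We require that, for every $x\ge0$ and $y=Ax$, the system have a solution whose first $n$ entries are $x$. Its size $s$ is $n'$ plus the number of nonzero entries of $B$.*

The representation may depend on $A$ and $\varepsilon$ in any way, but not on $x$. Its coefficients are unrestricted, and the auxiliary unknowns need not be determined by $x$.

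The IPA keeps an interval $[\mu_j,M_j]$ for each $u_j$. Initially this is $[0,\infty)$ for $j\in\Sigma$ and $\mathbb R$ otherwise. An update selects $B_{ij}\ne0$ and evaluates
$$\frac1{B_{ij}}\Big((Ly)_i-\sum_{j'\ne j}B_{ij'}[\mu_{j'},M_{j'}]\Big)\tag{3}$$
in interval arithmetic, omitting zero coefficients. It then intersects $[\mu_j,M_j]$ with the result. The estimate of $x_v$ is $\mu_v$. An iteration performs all updates, but our converse allows any schedule. For $B=A\ge0$ and $L=I$, these are the updates of [3].

**Example 1:** *Let $2x_1+x_2=3$ and $x_1+2x_2=3$. The two variables form a stopping set. Their bounds nevertheless run through $0,\frac32,\frac34,\frac98,\dots$ and converge to the solution $(1,1)$.*

### B. What Rewriting Achieves

**Theorem 1:** *Suppose that $\mathbf 1\in W$. Let $\gamma=\gamma(A)$ and let $k$ be a positive integer. In each case below, there is a representation on which the estimate converges geometrically to every non-negative $k$-sparse signal.*

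1) *If $k\le1/(4\gamma)$, then $n$ equations suffice, with no auxiliary unknowns.*
2) *If $k\le1/(64\gamma^2)$, then size $n^{O(t)}$ suffices, where $t=\lceil64k^2\gamma^2\rceil$.*

*Proof:* Take $t=1$ in the first case, and put $\beta=2\gamma\sqrt t$. For $1\le|S|\le t$, duality shows that the $\ell_\infty$-distance from $\mathbf 1_S$ to $W$ equals
$$\max\{\langle\mathbf 1_S,z\rangle:Az=0,\ \|z\|_1\le1\}\le\gamma\sqrt t .$$
Since $\mathbf 1\in W$, there is therefore a vector $p^S\in[0,\beta]^n$ with $p^S\equiv\mathbf 1_S$. Lower bounds on zero entries of $x$ are exact from the start.

In the first case, use the $n$ rows $e_v-p^{\{v\}}\in W$. Each iteration multiplies the largest error of a lower bound by at most $(k-1)\beta/(1-\beta)\le1/2$.

In the second case, introduce the non-negative unknowns
$$X_S=\sum_{v\in S}x_v,\qquad Y_{S,I}=\sum_{v\in I}p^S_vx_v,$$
where $I$ ranges over the intervals of $[n]$ and $X_{\{v\}}$ is $x_v$. Use three families of equations.

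- The first expresses $X_S-Y_{S,[n]}$ in terms of $y$.
- The second is $Y_{S,I}=Y_{S,I'}+Y_{S,I''}$, for every division of $I$ into two intervals.
- For the third, take any $Q\subseteq I$ with $|Q|\le t$. Write the restriction of $p^S$ to $Q$ as $\sum_jc_j\mathbf 1_{Q_j}$ using its level sets, so that $c_j>0$ and $\sum_jc_j\le\beta$. Include the equation
$$Y_{S,I}=\sum_jc_jX_{Q_j}+\sum_{v\in I\setminus Q}p^S_vx_v .$$

The total size is $n^{O(t)}$.

Let $T$ be the support of $x$, and let $\eta$ be the largest error of a lower bound on any $X_S$ with $S\subseteq T$. Divide $[n]$ into at most $\lceil k/t\rceil$ intervals, each containing at most $t$ elements of $T$. The third family, with $Q=T\cap I$, bounds the corresponding $Y_{S,I}$ from below with error at most $\beta\eta$. The other two families then reduce $\eta$ to at most $\lceil k/t\rceil\beta\eta$. Since $t\le k$, this is at most $4k\gamma\eta/\sqrt t\le\eta/2$. The reduction takes at most $k+1$ iterations. ■

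## IV. Analysis

Throughout this section, $A$ is $(\Delta,\kappa,\omega)$-spread and a representation of size $s$ is fixed. We first attach a non-negative vector $R$ to every computed bound, so that the error of the bound is at least $\langle R,x\rangle$. A good bound needs $R$ to avoid the support. We then show that every vector obtainable from the representation, however long the computation, has small correlation with $g$.

### A. Derivations and Flows

For each $v$, choose a solution $u^{(v)}$ of (2) for the signal $e_v$. Then $\sum_vx_vu^{(v)}$ is a solution for the signal $x$. Write its $j$th entry as $\langle f_j,x\rangle$. We have
$$f_v=e_v\quad(v\le n),\qquad f_j\ge0\quad(j\in\Sigma),\qquad \sum_jB_{ij}f_j\in W.$$
Every interval $[\mu_j,M_j]$ contains $\langle f_j,x\rangle$.

Associate two *nodes* with each unknown $u_j$. The lower node has *form* $f_j$ and *slack* $\langle f_j,x\rangle-\mu_j$. The upper node has form $-f_j$ and slack $M_j-\langle f_j,x\rangle$. Add $n$ further nodes, called *leaves*, where leaf $v$ has form $e_v$ and slack $x_v$. Denote the form of a node $a$ by $h_a$.

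Each endpoint of (3), and each initialization $\mu_j=0$, is a *rule* $e$ at some node $a$. It has fixed coefficients $c_e(b)\ge0$ satisfying
$$h_a\equiv\sum_bc_e(b)h_b,\tag{4}$$
and it produces a bound with slack $\sum_bc_e(b)\,\mathrm{slack}(b)$. For (3), the coefficients are $|B_{ij'}/B_{ij}|$, placed on the endpoints that are used. For an initialization, they are the entries of $f_j$, placed on the leaves.

Delete all nodes whose forms lie in $W$. This preserves (4) and can only decrease the slack sums. Call the remaining non-leaf nodes *internal*. There are $J\le2s$ of them.

Fix a *target*, which is the lower or upper node of some $x_v$, and let $h=\pm e_v$ be its form. Add a *source* $o$ with form $h$ and a single rule, which has coefficient one on the target. Altogether there are at most $4s$ nodes and $3s$ rules.

A *derivation* is a finite tree whose root is labelled $o$ and in which every vertex labelled by a non-leaf node is expanded by one rule at that node. The weight of a vertex is the product of the coefficients on the path to it. The *certificate* is the vector $R\ge0$ in which $R_v$ is the total weight of the vertices labelled by leaf $v$. Induction on the updates shows that every finite bound for the target has a derivation satisfying
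$$R\equiv h,\qquad \mathrm{slack}\ge\langle R,x\rangle\ge x_{\min}\langle R,\mathbf 1_T\rangle .\tag{5}$$

**Definition 3:** *A flow consists of a number $\nu(o)>0$ and weights $F(a,b)\ge0$, where $a$ is not a leaf, $b\ne o$ and $a\ne b$. Put $\nu(b)=\sum_aF(a,b)$ for $b\ne o$. We require that*
$$\sum_bF(a,b)h_b\equiv\nu(a)h_a\tag{6}$$
*for every non-leaf $a$, and that every edge of positive weight be reachable from $o$ along such edges. The reachable nodes are called active. The output $R(F)$ is the vector of the values $\nu(v)$ at the leaves, and the mass is $\|R(F)\|_1$.*

A derivation gives a flow with $\nu(o)=1$ and output $R$: let $F(a,b)$ be the total weight of the vertices labelled $b$ whose parent is labelled $a$. Positive combinations of flows are flows, and their masses add.

### B. Seminorms Adapted to a Flow

The next two lemmas attach a subspace of dimension $O(\ln s)$ to each node. Changes of certificate outside these subspaces will be controlled by the mass.

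**Lemma 1:** *Let $F^*$ be a flow. For each active node $a$, there are a vector $r_a\ge0$ and a seminorm $N_a$ on $\mathbb R^n$ such that $r_a\equiv h_a$, $N_a(r_a)=0$, and $r_v=e_v$ at the leaves. Moreover, the linear functional*
$$\operatorname{cost}(F)=\sum_{a,b}F(a,b)N_a(r_b)$$
*satisfies $\operatorname{cost}(F^*)\le4\|R(F^*)\|_1$.*

*Proof:* Consider only active nodes, and write $R=R(F^*)$. Let $K$ be the matrix $F^*(a,b)/\nu(a)$ restricted to non-leaves. On these nodes, $\nu=\nu(o)\mathbf 1_{\{o\}}+\nu K$. Thus $\nu(o)\sum_{i\ge0}K^i(o,\cdot)\le\nu$. Every node is reachable from $o$, so $\sum_iK^i$ converges. Consequently, the equations
$$\nu(a)r_a=\sum_bF^*(a,b)r_b\quad(a\text{ not a leaf}),\qquad r_v=e_v\tag{7}$$
have a unique solution, which is non-negative. Uniqueness also holds modulo $W$, so (6) gives $r_a\equiv h_a$. In particular, $\rho_a=\|r_a\|_1>0$. Put $p_a=r_a/\rho_a$. Summing (7) gives $\nu(o)r_o=R$.

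Let $d$ be the smallest even integer greater than $\ln(16s)$. Let $\xi$ have independent Gamma entries with mean one and shape $2d/\Delta$. Choose a probability vector $\pi$ such that
$$\pi_a\ge\frac1{8s}\ \text{ for all }a,\qquad \pi_v\ge\frac{R_v}{2\|R\|_1}\ \text{ for all leaves }v.$$
Apply Fact 1 to $\xi$, $(p_a)$ and $\pi$. Write $\mathbb E_a$ for expectation given $Z=a$, and define
$$m_a=\mathbb E_a\xi,\qquad N_a(u)=\mathbb E_a\big|\langle\xi-m_a,\ u-\langle\mathbf 1,u\rangle p_a\rangle\big| .$$
This is a seminorm that vanishes on $r_a$.

Given $Z=a$, the variable $\langle\xi,p_b-p_a\rangle+\varphi_b-\varphi_a$ is non-negative. Its mean absolute deviation is therefore at most twice its mean, which gives
$$N_a(r_b)\le2\rho_b\big(\langle m_a,p_b-p_a\rangle+\varphi_b-\varphi_a\big).$$
Multiply by $F^*(a,b)$ and sum. By (7), we have $\sum_bF^*(a,b)\rho_b=\nu(a)\rho_a$ and $\sum_bF^*(a,b)\rho_b(p_b-p_a)=0$. The terms containing $m_a$ vanish, and the others telescope:
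$$\operatorname{cost}(F^*)\le2\sum_vR_v(\varphi_v-\varphi_o).$$

Given $Z=v$, we have $\varphi_v-\varphi_o\le\langle\xi,p_o-e_v\rangle\le\langle\xi,p_o\rangle$, because $\xi\ge0$. Therefore
$$\operatorname{cost}(F^*)\le4\|R\|_1\sum_v\pi_v\langle m_v,p_o\rangle\le4\|R\|_1\langle\mathbb E\xi,p_o\rangle=4\|R\|_1.\qquad■$$

This proof used only that $\xi$ is non-negative with mean one. The next proof uses the fact that its projections within $W$ are widely dispersed.

**Lemma 2:** *Put $\sigma=\kappa\sqrt{\Delta/d}/(8e^2)$. For each seminorm constructed in Lemma 1, there is a subspace $U_a\subseteq W$ of dimension at most $d$ such that*
$$N_a(w)\ge\sigma\operatorname{dist}(w,U_a)\qquad(w\in W),\tag{8}$$
*where the distance is Euclidean.*

*Proof:* Let $W'=\{w\in W:\langle\mathbf 1,w\rangle=0\}$. We first find $U'\subseteq W'$, of dimension less than $d$, such that $N_a\ge2\sigma\operatorname{dist}(\cdot,U')$ on $W'$.

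If there is no such subspace, we can successively choose $w_1,\dots,w_d\in W'$ with
$$\operatorname{dist}(w_i,\operatorname{span}(w_1,\dots,w_{i-1}))=1,\qquad N_a(w_i)<2\sigma .$$
By Markov's inequality,
$$\Pr\Big(\sum_{i=1}^d|\langle w_i,\xi-m_a\rangle|\le4d\sigma\Big)\ge\frac{\pi_a}2\ge\frac1{16s}.\tag{9}$$
The Gram determinant of the $w_i$ is one. The event in (9) thus confines the projection of $\xi$ on their span to a set of volume $(8d\sigma)^d/d!\le(8e\sigma)^d$. By Lemma 5 in the Appendix, its probability is at most
$$\big(8e\sigma\sqrt{d/\Delta}/\kappa\big)^d=e^{-d}<\frac1{16s}.$$
This contradiction proves that $U'$ exists.

If $W'=W$, take $U_a=U'$. Otherwise, let $w_0$ minimize $N_a$ on $\{w\in W:\langle\mathbf 1,w\rangle=1\}$, and put $U_a=U'+\mathbb Rw_0$. For $w\in W$ and $\lambda=\langle\mathbf 1,w\rangle$, we have $N_a(\lambda w_0)\le N_a(w)$. Hence
$$2N_a(w)\ge N_a(w-\lambda w_0)\ge2\sigma\operatorname{dist}(w,U_a).\qquad■$$

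We enlarge $U_o$ by one dimension, if necessary, so that it contains $r_o-h\in W$. This preserves (8). Let $P_a$ denote orthogonal projection onto $U_a$.

### C. Elimination in Random Order

A derivation may visit a node arbitrarily often. We remove the dependence on its length by eliminating nodes.

To *eliminate* an active internal node $z$ from a flow $F$, put $q_a=F(a,z)/\nu(z)$ and
$$F'(a,b)=F(a,b)+q_aF(z,b)\qquad(a,b\ne z),$$
and then discard the diagonal entries. Since $\sum_aq_a=1$, the inflows at the other nodes are unchanged before the diagonal is discarded. Discarding a diagonal entry subtracts the same term from both sides of (6). Thus $F'$ is a flow with the same output. Eliminating an inactive node changes nothing.

Eliminate the $J$ internal nodes in uniformly random order. Let $F_\ell$ be the flow when $\ell$ of them remain. Then $F_J=F$, and $F_0$ joins the source directly to the leaves. Define
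$$\overline F=F_0+4\sum_{\ell=1}^J\frac{\mathbb EF_\ell}{\ell},\qquad H=1+4\sum_{\ell=1}^J\frac1\ell\le C\ln s .$$
The flow $\overline F$ has mass $H\|R(F)\|_1$ and the same active nodes as $F$.

Fix $F^*$ and the objects supplied by Lemmas 1 and 2. For a rule $e$ at $a$ whose nodes are all active in $F^*$, put
$$w_e=\sum_bc_e(b)r_b-r_a\in W.$$
Call $g$ *$\theta$-typical* if $|\langle g,w\rangle|\le\theta\|w\|_2$ on each of the subspaces $U_a+U_b+\mathbb Rw_e$.

**Lemma 3:** *Let $F$ be the flow of a derivation with certificate $R$, and suppose that its active nodes are active in $F^*$. If $g$ is $\theta$-typical, then*
$$|\langle g,R-h\rangle|\le\frac\theta\sigma\operatorname{cost}(\overline F)+\theta\|R-h\|_2 .$$

*Proof:* For any of the flows $G=F_\ell$ and any active non-leaf $a$, define
$$D_G(a)=\sum_bG(a,b)r_b-\nu_G(a)r_a\in W,\qquad \Lambda(G)=\sum_a\langle g,P_aD_G(a)\rangle .$$
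The vectors $D_G(a)$ sum to $R-r_o$. In particular, $\Lambda(F_0)=\langle g,P_o(R-r_o)\rangle$.

First consider $F$ itself. Let $\nu_e$ be the total weight of the vertices expanded by rule $e$. Then $D_F(a)=\sum_{e\text{ at }a}\nu_ew_e$. Typicality, (8) and $N_a(r_a)=0$ give
$$|\langle g,(I-P_a)w_e\rangle|\le\frac\theta\sigma\sum_bc_e(b)N_a(r_b).$$
Summing over the rules, we obtain
$$|\langle g,R-r_o\rangle-\Lambda(F)|\le\frac\theta\sigma\operatorname{cost}(F).\tag{10}$$

Next, let $G'$ result from eliminating an active node $z$ from $G$. Then $D_{G'}(a)=D_G(a)+q_aD_G(z)$, so
$$\Lambda(G)-\Lambda(G')=\sum_aq_a\langle g,(P_z-P_a)D_G(z)\rangle .$$
The vector $(P_z-P_a)D_G(z)$ belongs to $U_z+U_a$. Its norm is at most the sum of the distances from $D_G(z)$ to $U_z$ and to $U_a$. Therefore
$$|\Lambda(G)-\Lambda(G')|\le\frac\theta\sigma\Big(N_z(D_G(z))+\sum_aq_aN_a(D_G(z))\Big).\tag{11}$$

Put
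$$O_z=\sum_bG(z,b)N_z(r_b),\quad I_z=\sum_aG(a,z)N_a(r_z),\quad V_z=\sum_{a,b}q_aG(z,b)N_a(r_b).$$
These are the costs of the edges leaving $z$, the edges entering $z$, and the added flow. By the triangle inequality, the parenthesis in (11) is at most $O_z+I_z+V_z$. Diagonal entries have zero cost, so
$$\operatorname{cost}(G')=\operatorname{cost}(G)-O_z-I_z+V_z .$$
It follows that
$$|\Lambda(G)-\Lambda(G')|\le\frac\theta\sigma\big(\operatorname{cost}(G')-\operatorname{cost}(G)+2(O_z+I_z)\big).$$
This also holds for inactive $z$, with $O_z=I_z=0$.

Each edge has two ends, so $\sum_z(O_z+I_z)\le2\operatorname{cost}(G)$. Averaging over the $\ell$ choices of $z$ gives
$$\mathbb E|\Lambda(F_\ell)-\Lambda(F_{\ell-1})|\le\frac\theta\sigma\,\mathbb E\Big[\operatorname{cost}(F_{\ell-1})-\operatorname{cost}(F_\ell)+\frac4\ell\operatorname{cost}(F_\ell)\Big].$$
Sum over $\ell$ and add (10). The result is
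$$|\langle g,(I-P_o)(R-r_o)\rangle|\le\frac\theta\sigma\operatorname{cost}(\overline F).$$
Since $r_o-h\in U_o$, we may replace $r_o$ by $h$ on the left. Finally, typicality gives $|\langle g,P_o(R-h)\rangle|\le\theta\|R-h\|_2$. ■

### D. Failure of the IPA

Put
$$\psi=\min\{1,\ \sqrt\varepsilon+\omega\sqrt{\ln s}\}.$$

**Lemma 4:** *There is an absolute constant $C_1$ with the following property. For each target, with probability at least $1-1/(2s^2)$ over $T$, the certificates of all derivations satisfy*
$$|\langle g,R-h\rangle|\le\delta(\|R\|_1+1),\qquad\delta=\frac{C_1\psi\ln^2s}{\kappa\sqrt\Delta}.\tag{12}$$

*Proof:* Call $T$ bad if some derivation violates (12), and suppose that $\Pr(T\text{ is bad})>1/(2s^2)$. For each bad $T$, choose such a derivation, with flow $F^T$ and certificate $R^T$. Since $h\notin W$, we have $R^T\ne0$. Apply Lemmas 1 and 2 to the single flow
$$F^*=\mathbb E\Big[\,\overline{F^T}/\|R^T\|_1\ \Big|\ T\text{ is bad}\Big].$$
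Its mass is $H$, so its cost is at most $4H$. By Markov's inequality, with probability greater than $1/(4s^2)$ the support is bad and satisfies
$$\operatorname{cost}(\overline{F^T})\le8H\|R^T\|_1 .\tag{13}$$

The subspaces $U_a+U_b+\mathbb Rw_e$ are determined by $F^*$, and so do not depend on the realization of $T$. There are at most $48s^3$ of them. Each has dimension at most $2d+3$, so its unit sphere has a $1/2$-net with at most $5^{2d+3}$ points. For a unit vector $w\in W$, the inequalities of Hoeffding and Bernstein give
$$\Pr\Big(\langle g,w\rangle>\min\{\sqrt{\lambda/2},\ \sqrt{2\varepsilon\lambda}+\omega\lambda\}\Big)\le e^{-\lambda}.$$
Take $\lambda=C\ln s$ and apply a union bound over the nets. Except with probability at most $1/(4s^2)$, the vector $g$ is $\theta$-typical with $\theta=C\psi\sqrt{\ln s}$.

Some bad support is therefore typical and satisfies (13). For this support, Lemma 3 and (1) yield
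$$|\langle g,R^T-h\rangle|\le\Big(\frac{8H\theta}\sigma+\frac\theta{\kappa\sqrt\Delta}\Big)(\|R^T\|_1+1).$$
Both $H$ and $d$ are $O(\ln s)$, with constants independent of $C_1$. For large $C_1$, this contradicts the choice of $R^T$. ■

**Theorem 2:** *There is an absolute constant $C_0$ such that the following holds. Let $A$ be $(\Delta,\kappa,\omega)$-spread, fix a representation of size $s$, and let $T$ be a random support of density $\varepsilon<1/2$. Suppose that*
$$\varepsilon\kappa\sqrt\Delta\ \ge\ C_0\ln^2s\cdot\min\{1,\ \sqrt\varepsilon+\omega\sqrt{\ln s}\}.\tag{14}$$
*Then, with probability at least $1-1/s$, for every nonzero $x\ge0$ with support $T$, under every schedule and at all times,*
$$\mu_v\le x_v-(1-2\varepsilon)x_{\min}\quad(v\in T),\qquad M_v\ge x_v+x_{\min}\quad(v\in[n]).\tag{15}$$

*Proof:* Take $C_0\ge\max\{2C_1,4\}$, so that $\delta\le\varepsilon/2$. By Lemma 4, inequality (12) holds for all $2n$ targets except with probability at most $n/s^2\le1/s$.

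For the lower bound on $v\in T$, we have $h=e_v$. Every certificate satisfies
$$\langle R,\mathbf 1_T\rangle=1+\varepsilon(\|R\|_1-1)+\langle g,R-e_v\rangle\ge1-2\varepsilon .$$

For the upper bound on any $v$, we have $h=-e_v$. The vector $w=R+e_v\in W$ is non-negative, with $\|w\|_1=\|R\|_1+1$ and $\|w\|_\infty\ge1$. By (1) and Definition 1, $\|w\|_1\ge\kappa\sqrt\Delta/\omega$. Also, (14) gives $\varepsilon\kappa\sqrt\Delta\ge4\omega$. Hence
$$\langle R,\mathbf 1_T\rangle\ge\langle w,\mathbf 1_T\rangle-1\ge\frac\varepsilon2\|w\|_1-1\ge1 .$$
Both claims now follow from (5). ■

For a binary signal, (15) says that every interval contains $[2\varepsilon,1]$ forever. In particular, when $\varepsilon<1/4$, rounding the estimate returns the zero vector.

## V. Results for Specific Matrices

We begin with dense non-negative matrices.

**Corollary 1:** *Let $n\ge2m$. Let $A$ have an all-one first row and independent uniform $\{0,1\}$ entries elsewhere. With probability tending to one as $m\to\infty$, the following statements hold.*

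1) *For every representation of size $s$ and every $k$ with $C\sqrt m\ln^{5/2}s\le k\le m/2$, the bounds (15) hold with probability at least $1-1/s$ at density $\varepsilon=k/n$.*
2) *For $k\le c\sqrt{m/\ln(en/m)}$, a representation of size $O(n^2)$ makes the IPA converge on all non-negative $k$-sparse signals.*
3) *For $k\le cm/\ln(en/m)$, the same is achieved with $\ln s\le C\big(1+(k^2/m)\ln(en/m)\big)\ln n$.*

*Proof:* Replacing each entry $A_{iv}$ by $2A_{iv}-1$ preserves the row space. Multiplying the columns by independent random signs then gives a matrix $\Gamma$ of independent signs. This last step changes neither $\gamma$ nor the spread parameters.

We use two known facts, each holding with probability tending to one. By [15], for $n\ge2m$ and all $\lambda\in\mathbb R^m$,
$$\|\Gamma^{\mathsf T}\lambda\|_1\ge cn\|\lambda\|_2,\qquad\|\Gamma^{\mathsf T}\lambda\|_2\le C\sqrt n\|\lambda\|_2 .$$
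By [16], $\gamma(\Gamma)\le C\sqrt{\ln(en/m)/m}$. The second fact and Theorem 1 give statements 2) and 3).

By the first fact, every $w=\Gamma^{\mathsf T}\lambda$ satisfies $\|w\|_1\ge c_1\sqrt n\|w\|_2$ for an absolute constant $c_1>0$. If $|S|\le c_1^2n/4$, the Cauchy–Schwarz inequality gives $\|w_{[n]\setminus S}\|_2\ge c_1\|w\|_2/2$. Moreover,
$$\|w\|_\infty\le\sqrt m\|\lambda\|_2\le C\sqrt{m/n}\,\|w\|_2 .$$
Thus $A$ is spread with $\Delta\ge cn$, $\kappa\ge c$ and $\omega\le C\sqrt{m/n}$. Since $k\le m$, we have $\psi\le C\sqrt{(m/n)\ln s}$. The hypothesis of statement 1) therefore implies (14). ■

On the same matrices, $\ell_1$-minimization recovers every signal with $k\le cm/\ln(en/m)$. Indeed, every nonzero kernel vector then satisfies $\|z_T\|_1\le\sqrt k\,\gamma\|z\|_1<\|z\|_1/2$ whenever $|T|\le k$. The gap between LP and polynomial-size interval passing is thus quadratic, up to logarithmic factors.

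Theorem 2 also applies to structured parity-check matrices whose column weight grows.

**Corollary 2:** *Let $A$ be a binary $(d_v,d_c)$-regular matrix of girth at least six, with $d_v\le d_c/8$, whose nonzero singular values are at least $\sqrt{d_c/2}$. If*
$$C\,\frac{m\ln^{5/2}s}{\sqrt{d_v}}\le k\le m,$$
*then on every representation of size $s$, the bounds (15) hold with probability at least $1-1/s$ at density $k/n$.*

*Proof:* Write $w=A^{\mathsf T}\lambda$ with $\lambda\perp\ker A^{\mathsf T}$. Then $\|\lambda\|_2^2\le2\|w\|_2^2/d_c$. Two columns overlap in at most one position, so
$$\|w_S\|_2^2\le(d_v+|S|-1)\|\lambda\|_2^2 .$$
Hence $A$ is $(\lfloor d_c/8\rfloor,\,2^{-1/2},\,\sqrt{2d_v/d_c})$-spread. Since $\varepsilon\le m/n=d_v/d_c$, condition (14) follows. ■

**Example 2:** *An array code matrix is the incidence matrix of $d_v$ parallel classes of lines in $\mathbb F_q^2$. It has $d_c=q$, and its nonzero squared singular values are $q$ and $d_vq$. Corollary 2 applies to it whenever $d_v\le q/8$.*

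The last result makes no assumption on the matrix.

**Corollary 3:** *Let $A$ be any real matrix and let $0<\varepsilon<1/2$. Suppose that, on some representation of size $s$, the estimate of at least one nonzero entry converges to its true value with probability greater than $1/s$. Then, for every $\kappa\in(0,1)$, the row space contains a nonzero vector with more than a fraction $1-\kappa^2$ of its energy on at most*
$$\big\lceil C_0^2\ln^4s/(\kappa\varepsilon)^2\big\rceil$$
*coordinates.*

*Proof:* Otherwise $A$ is $(\Delta,\kappa,1)$-spread with $\Delta$ equal to the displayed number, and Theorem 2 gives a contradiction. ■

## VI. Conclusion and Discussion

Real coefficients let the IPA converge inside stopping sets. After rewriting, it can therefore work on dense random matrices up to sparsity about $\sqrt m$. No polynomial-size linear representation takes it further by more than a polylogarithmic factor, even with unlimited precision and unlimited iterations. For arbitrary matrices, convergence at constant density and polynomial size requires a nearly sparse vector in the row space. In this sense, the restriction to sparse matrices in [1] and [3] reflects a limitation of interval passing itself.

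Three questions remain open. First, beyond the square-root range, our bounds on $\ln s$ have exponents $1/5$ and $1$ in $k^2/m$, and we do not know the correct one. Second, Theorem 2 gives no information for matrices of bounded row weight. Third, the model excludes equations chosen after seeing $y$, nonlinear constraints, and prior information such as integrality. Their effect is not determined here.

## Appendix: A Density Bound

**Lemma 5:** *Let $A$ be $(\Delta,\kappa,\omega)$-spread, and let $E\subseteq W$ have even dimension $d\ge2$. Let $\xi$ have independent Gamma entries with mean one and shape $\alpha=2d/\Delta$. Then the orthogonal projection of $\xi$ onto $E$ has a density bounded by $(\sqrt{d/\Delta}/\kappa)^d$.*

*Proof:* For nonzero $w\in E$,
$$\big|\mathbb Ee^{i\langle w,\xi\rangle}\big|=\prod_v(1+w_v^2/\alpha^2)^{-\alpha/2}.$$
Put $b=\kappa\|w\|_2/\sqrt\Delta$. We claim that
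$$\sum_v\ln(1+w_v^2/\alpha^2)\ge\Delta\ln(1+b^2/\alpha^2).$$
This is immediate if at least $\Delta$ entries have magnitude at least $b$. Otherwise, by Definition 1, the squares of the entries of magnitude less than $b$ sum to at least $\Delta b^2$. For each such entry, concavity gives
$$\ln(1+w_v^2/\alpha^2)\ge(w_v^2/b^2)\ln(1+b^2/\alpha^2),$$
and the claim follows.

The characteristic function is therefore bounded in magnitude by $(1+\kappa^2\|w\|_2^2/(\Delta\alpha^2))^{-d}$. For even $d$,
$$\int_{\mathbb R^d}(1+\|u\|_2^2)^{-d}\,du=\pi^{d/2}\frac{(d/2-1)!}{(d-1)!}\le(2\pi/d)^{d/2}.$$
Fourier inversion now bounds the density by
$$(2\pi)^{-d}\big(\alpha\sqrt\Delta/\kappa\big)^d(2\pi/d)^{d/2}\le\big(\sqrt{d/\Delta}/\kappa\big)^d.\qquad■$$
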